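\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{example}[theorem]{Example}

\newcommand{\eqs}{\stackrel{{\rm sgn}}{=}}
\newcommand{\Hbar}{\overline{H}}
\newcommand{\leqc}{\leq_c}
\newcommand{\leqlr}{\leq_{lr}}
\newcommand{\IHR}{{\rm IHR}}
\newcommand{\IOR}{{\rm IOR}}
\newcommand{\Gum}{\mathcal{G}}
\newcommand{\Dell}{D_{\alpha,\beta,\theta}}
\newcommand{\Kell}{K_{\alpha,\beta,\theta}}

\title{Closure under $k$-out-of-$n$ systems with i.i.d.\ components for the enlarged log-logistic and other convex-ordered classes}
\author{Claude}
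\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Through the convex transform order, the enlarged log-logistic distributions define a two-parameter family of shape classes that includes the increasing odds rate class. We determine exactly which of these classes are closed under the formation of $k$-out-of-$n$ systems with independent and identically distributed components. The series and parallel systems with two components decide the question, and the admissible parameters form an explicit region with algebraic boundary. We also prove a closure theorem for every continuous reference distribution supported on an interval. If its class is preserved by the proportional hazard and proportional reversed hazard transformations with all real exponents at least one, then it is preserved by all beta transformations with parameters at least one, hence by all order statistics. Integer exponents do not suffice in general. Among smooth reference distributions, the Gumbel distribution gives the smallest class closed under order statistics.
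\end{abstract}

\noindent\textbf{Keywords:} Convex transform order, Odds rate, Log-logistic, Order statistics, Distortion

\noindent\textbf{MSC Classification:} 60E15, 62G30, 62N05

\section{Introduction}

Shape assumptions on lifetime distributions are most useful in reliability when they pass from the components to the system, since bounds and inference procedures then apply at both levels. The model result is due to \citet{esary1963}: a $k$-out-of-$n$ system with independent and identically distributed (i.i.d.) components of increasing hazard rate (IHR) is itself IHR. The wider class of distributions with increasing odds rate (IOR), studied by \citet{lando2022}, has the same property. Indeed, IOR is the regularity condition of auction theory, and \citet[Theorem~1]{feng2024} prove that i.i.d.\ order statistics inherit regularity.

Each of these classes consists of the distributions lying below a fixed reference distribution in the convex transform order. Classes of this type are the setting for recent comparisons of order statistics, see \citet{arab2024} and \citet{arab2026}. Their behaviour under coherent systems, convolutions and mixtures was examined by \citet{leon1983}, while \citet{navarro2014} give conditions for a given system to preserve the classical ageing classes. The choice of reference distribution matters. Maxima of i.i.d.\ exponential variables decrease in the convex transform order as the sample grows \citep{arab2020a}, but maxima of Weibull variables need not be comparable \citep{arab2020b}.

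\citet{arab2025} introduced the distorted odds-Marshall-Olkin (d-oMO) model, the associated enlarged log-logistic distributions $\Kell$, and the classes $\Dell$ of distributions lying below $\Kell$. A baseline distribution belongs to $\Dell$ precisely when its d-oMO transform is IOR. For $\theta=1$ the class is IOR, for $\theta>1$ it is larger, and for $\theta<1$ it is smaller. This suggests a question that does not seem to have been considered: which of the classes $\Dell$ retain the closure under $k$-out-of-$n$ systems with i.i.d.\ components?

Theorem~\ref{thm:ELL} gives the complete answer. It is enough to test the two systems with two components, and the test can be solved explicitly. The outcome is not monotone in the size of the class. For instance, when $\theta=3$ the classes are nested in $\alpha$, yet exactly two are closed, those with $\alpha=0$ and $\alpha=(2-\sqrt2)/4$.

Part of the proof rests on a general principle, Theorem~\ref{thm:general}, valid for any continuous reference distribution supported on an interval. Suppose that the sample minimum and the sample maximum of the reference distribution both decrease in the convex transform order as the sample grows. Then the class is closed under every order statistic, and under the beta-generated transformations of \citet{jones2004} with parameters at least one. The hypothesis amounts to the monotonicity of two functions of one variable, and the IHR and IOR theorems quoted above are immediate special cases. The argument compares the reference distribution with the Gumbel distribution, which is extremal for this problem.

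Section~\ref{sec:prelim} sets up the notation and a differential criterion for closure. Section~\ref{sec:beta} proves the required inequalities for exponential order statistics. General reference distributions are treated in Section~\ref{sec:general}, and the enlarged log-logistic classes in Section~\ref{sec:ELL}.

\section{Preliminaries and notation}
\label{sec:prelim}

The words increasing and decreasing are used in the wide sense, and $\eqs$ denotes equality of signs. We write $\leqlr$ for the likelihood ratio order. Two standard facts will be used: $Y_1\leqlr Y_2$ implies $E\varphi(Y_1)\leq E\varphi(Y_2)$ for bounded increasing $\varphi$, and a log-concave density has increasing hazard rate (see \citealp{shaked2007,marshall2007}).

\begin{definition}
A \emph{reference distribution} is a distribution function $K$ whose quantile function $Q=K^{-1}$ is continuous and strictly increasing on $(0,1)$. It is \emph{smooth} if $Q$ is twice continuously differentiable and $Q'>0$. Following \citet{vanzwet1964}, a continuous distribution function $F$ satisfies $F\leqc K$ if $Q\circ F$ is convex on $\{0<F<1\}$. The class of all such $F$ is denoted by $D_K$.
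\end{definition}

The exponential distribution $\mathcal{E}(y)=1-e^{-y}$ gives $D_{\mathcal E}=\IHR$, and the log-logistic distribution $\mathcal{L}(y)=y/(1+y)$ gives $D_{\mathcal L}=\IOR$. We also need the Gumbel distribution $\Gum(y)=\exp(-e^{-y})$.

\begin{definition}
A \emph{distortion} is an increasing bijection $B$ of $[0,1]$. It \emph{preserves} $D_K$ if $B\circ F\in D_K$ for every $F\in D_K$.
\end{definition}

Let $B_{a,b}$ be the beta distribution function, with density proportional to $u^{a-1}(1-u)^{b-1}$. The $i$-th order statistic of $n$ independent variables with distribution $F$ has distribution $F_{i:n}=B_{i,n-i+1}\circ F$, and the $k$-out-of-$n$ system corresponds to $i=n-k+1$. Components are always i.i.d., so $D_K$ is \emph{closed under $k$-out-of-$n$ systems} if it is preserved by $B_{a,b}$ for all integers $a,b\geq1$. The distortions $B_{1,b}(u)=1-(1-u)^b$ and $B_{a,1}(u)=u^a$ define the proportional hazard and proportional reversed hazard models. For integer exponents they describe series and parallel systems, respectively.

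Throughout the paper, the variables $u\in(0,1)$ and $s,t,x>0$ are linked by
$$
u=1-e^{-s}=e^{-t},\qquad x=\frac{u}{1-u}=e^s-1=\frac1{e^t-1}.
$$
Put $R(s)=Q(1-e^{-s})$ and $\widetilde R(t)=Q(e^{-t})$. For smooth $K$, define
\begin{equation}
\label{eq:rhotau}
\begin{aligned}
\rho(s)&=\frac{R''(s)}{R'(s)}=(1-u)\frac{Q''(u)}{Q'(u)}-1, &\qquad C(s)&=s\rho(s),\\
\tau(t)&=-\frac{\widetilde R''(t)}{\widetilde R'(t)}=1+x(1+\rho(s)), & A(t)&=t\tau(t).
\end{aligned}
\end{equation}
For the Gumbel distribution, marked by a subscript, $A_\Gum\equiv1$ and $R_\Gum'(s)=\frac{1-u}{-u\log u}$. On the same two scales, a distortion $B$ is represented by
$$
S(s)=-\log\left(1-B(1-e^{-s})\right),\qquad T(t)=-\log B(e^{-t}).
$$

\begin{proposition}
\label{prop:criterion}
A distortion $B$ preserves $D_K$ if and only if $\psi_B=Q\circ B\circ K$ is convex on $\{0<K<1\}$. If $K$ is smooth and $B$ is twice continuously differentiable on $(0,1)$ with $B'>0$, this is equivalent to the nonnegativity of
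$$
\Delta_B(u)=\frac{B''(u)}{B'(u)}+B'(u)\frac{Q''(B(u))}{Q'(B(u))}-\frac{Q''(u)}{Q'(u)}.
$$
Moreover,
\begin{equation}
\label{eq:Delta}
(1-u)\Delta_B(u)=\frac{S''}{S'}+S'\rho(S)-\rho(s),
\qquad
u\Delta_B(u)=T'\tau(T)-\tau(t)-\frac{T''}{T'}.
\end{equation}
\end{proposition}
\begin{proof}
For necessity take $F=K$. For sufficiency write $Q\circ B\circ F=\psi_B\circ(Q\circ F)$, where $\psi_B$ is increasing and convex. In the smooth case,
$$
\psi_B'(Q(u))=\frac{Q'(B(u))B'(u)}{Q'(u)}=\frac{R'(S)S'}{R'(s)}=\frac{\widetilde R'(T)T'}{\widetilde R'(t)},
$$
and $\Delta_B$ is the logarithmic derivative of this expression with respect to $u$.
\end{proof}

In particular, for smooth $K$,
\begin{equation}
\label{eq:extremes}
\begin{aligned}
B_{1,b}\text{ preserves }D_K&\iff C(bs)\geq C(s)\text{ for all }s>0,\\
B_{a,1}\text{ preserves }D_K&\iff A(at)\geq A(t)\text{ for all }t>0.
\end{aligned}
\end{equation}

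\section{Shape properties of exponential order statistics}
\label{sec:beta}

Fix real numbers $a,b\geq1$ and let $H(s)=B_{a,b}(1-e^{-s})$. For integer parameters, $H$ is the distribution of an exponential order statistic. Its density $g$ is proportional to $(1-e^{-s})^{a-1}e^{-bs}$, so
\begin{equation}
\label{eq:score}
\frac{g'(s)}{g(s)}=\frac{a-1}{x}-b.
\end{equation}
With $\Hbar=1-H$, the function $S$ attached to $B_{a,b}$ is the cumulative hazard $-\log\Hbar$. Write
$$
h=S',\qquad L(s)=\frac{sh(s)}{S(s)},\qquad \eta(s)=\frac{sh'(s)}{h(s)}.
$$
The function $L$ is the ageing intensity of \citet{jiang2003}.

\begin{lemma}\
\label{lem:mI}
\begin{enumerate}
\item We have $b-h=(a-1)m/x$, where $m$ is increasing in $s$ and $0<m\leq\frac b{b+1}$. Consequently,
\begin{equation}
\label{eq:hazard}
\frac{h'}{h}\geq\frac{b-h}{b}\geq0,
\end{equation}
and $h'>0$ if $a>1$.
\item The function $I=aH/(xg)$ is increasing in $s$, and $(I-1)/(xI)$ is decreasing in $s$.
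\end{enumerate}
\end{lemma}
\begin{proof}
For part 1, integrate $g'$ over $(s,\infty)$ using (\ref{eq:score}), and substitute $e^r-1=xy$:
$$
b-h(s)=\frac{a-1}{\Hbar(s)}\int_s^\infty\frac{g(r)}{e^r-1}\,dr=\frac{a-1}{x}\,E\left(\frac1{Y_x}\right).
$$
Here $Y_x$ has density proportional to $y^{a-1}(y+1/x)^{-a-b}$ on $(1,\infty)$. If $x_1<x_2\leq\infty$, the ratio $(y+1/x_1)/(y+1/x_2)$ decreases in $y$, so $Y_{x_2}\leqlr Y_{x_1}$. Hence $m=E(1/Y_x)$ is increasing and at most $E(1/Y_\infty)=b/(b+1)$. Finally, $h'/h=g'/g+h=(a-1)(1-m)/x$ and $1-m\geq m/b$, which gives (\ref{eq:hazard}).

For part 2, rescaling the beta integral and integrating by parts gives
$$
I=a\int_0^1y^{a-1}(1+x(1-y))^{b-1}\,dy=1+(b-1)x\int_0^1y^{a}(1+x(1-y))^{b-2}\,dy.
$$
The first expression is increasing in $x$. The second shows that
$$
\frac{I-1}{xI}=\frac{b-1}{a}\,E\left(\frac{V_x}{1+x(1-V_x)}\right),
$$
where $V_x$ has density proportional to $y^{a-1}(1+x(1-y))^{b-1}$ on $(0,1)$. As $x$ increases, $V_x$ decreases in the likelihood ratio order. Since $y/(1+x(1-y))$ is increasing in $y$ and decreasing in $x$, the expectation is decreasing in $x$.
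\end{proof}

\begin{proposition}
\label{prop:root}
The distribution function $H^{1/a}$ is \IHR\ and satisfies $H^{1/a}\geq\mathcal E$.
\end{proposition}
\begin{proof}
By (\ref{eq:score}), the density $\frac1aH^{1/a-1}g$ has logarithmic derivative $(a-1)\frac{I-1}{xI}-b$. This is decreasing, so the density is log-concave. Also, $B_{a,b}\leqlr B_{a,1}$, so $B_{a,b}(u)\geq u^a$.
\end{proof}

The next result is the main tool of the paper. Since $sL'/L=\eta-(L-1)$, its upper bound says that the ageing intensity decreases, and its lower bound limits the speed of that decrease.

\begin{theorem}
\label{thm:twosided}
For all $a,b\geq1$ and $s>0$ we have $L\geq1$ and
$$
-(L-1)\,C_\Gum(S)\leq\eta\leq L-1.
$$
\end{theorem}
\begin{proof}
If $a=1$, then $L=1$ and $\eta=0$. Assume $a>1$. By Lemma~\ref{lem:mI}, $S$ is strictly convex with $S(0)=0$, so $L>1$. The same lemma gives $S(s)\leq bs$. Put $\omega(s)=s/(e^s-1)$, which is convex because $\omega''(s)=\frac{s\coth(s/2)-2}{4\sinh^2(s/2)}$.

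\emph{Upper bound.} We count sign changes, as is usual for transform orders (see \citealp{marshall2007}). The bound is equivalent to the concavity of $y\mapsto\log S(e^y)$, whose derivative is $L(e^y)>1$. Suppose that concavity fails. Then some chord, necessarily of slope $\nu>1$, lies strictly above the graph at an interior point. Lowering this chord slightly, we find $\lambda>0$ such that $S(s)-\lambda s^\nu$ takes the signs $+,-,+$ at three increasing points. This difference is also negative for large $s$.

Let $W(s)=1-\exp(-\lambda s^\nu)$. Then $H-W$ has at least three zeros in $(0,\infty)$, and it vanishes at $0$ and at $\infty$. By Rolle's theorem, $\log(g/W')$ has at least four zeros, so its derivative has at least three. This is impossible, because
$$
s\left(\log\frac{g}{W'}\right)'(s)=(a-1)\omega(s)-bs-(\nu-1)+\lambda\nu s^\nu
$$
is strictly convex.

\emph{Lower bound.} Set $N=sg+\Hbar\log\Hbar$ and $M=-H\log H$. Then $N/M=(sh-S)R_\Gum'(S)$, and
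$$
\frac{d}{ds}\frac NM=h\,R_\Gum'(S)\left(\eta+(L-1)C_\Gum(S)\right).
$$
We must therefore show that $N/M$ is increasing, which we do by a form of the monotone l'H\^opital rule. Regard $N$ and $M$ as functions of $v=H(s)\in(0,1)$, with subscripts denoting derivatives. Both tend to zero at the two endpoints. We have $M_{vv}=-1/v$ and $N_v=(a-1)\omega(s)-bs+S$, so
$$
\frac{N_{vv}}{M_{vv}}=\frac Hg\left(b-h-(a-1)\omega'\right)=\frac{a-1}{a}\,I\left(m+\frac{s}{1-e^{-s}}-1\right).
$$
By Lemma~\ref{lem:mI}, this is a product of positive increasing functions. As $M_{vv}<0$, for every real $\lambda$ the derivative $(N-\lambda M)_v$ first increases and then decreases, where either stage may be absent.

If $N/M$ were not increasing, then for some $\lambda$ the function $N-\lambda M$ would be positive at one point and negative at a later one. Since it vanishes at both endpoints, its derivative would take the signs $+,-,+$ in this order, a contradiction.
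\end{proof}

\section{Closure for a general reference distribution}
\label{sec:general}

\subsection{From extremes to all order statistics}

Taken together, the two systems with two components already impose a lower bound on the reference distribution.

\begin{theorem}\
\label{thm:gumbel}
\begin{enumerate}
\item The class $D_\Gum$ is preserved by $B_{a,b}$ for all real $a,b\geq1$.
\item If $K$ is smooth and $D_K$ is preserved by $B_{1,2}$ and $B_{2,1}$, then $A\geq1$, $C\geq C_\Gum$ and $D_\Gum\subset D_K$.
\end{enumerate}
\end{theorem}
\begin{proof}
Since $B_{a,b}(u)=1-B_{b,a}(1-u)$, the function $T$ attached to $B_{a,b}$ is the function $S$ attached to $B_{b,a}$. Let $\widetilde L$ and $\widetilde\eta$ denote $L$ and $\eta$ for the parameters $(b,a)$, evaluated at $t$. For any smooth $K$, (\ref{eq:Delta}) becomes
\begin{equation}
\label{eq:twoforms}
s(1-u)\Delta_{B_{a,b}}(u)=\eta+LC(S)-C(s),
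\qquad
tu\,\Delta_{B_{a,b}}(u)=\widetilde LA(T)-A(t)-\widetilde\eta.
\end{equation}
For $K=\Gum$ the second expression equals $\widetilde L-1-\widetilde\eta$, which is nonnegative by Theorem~\ref{thm:twosided}. This proves part 1.

For part 2, the inequality $C(2s)\geq C(s)$ gives $C\geq\min_{[1,2]}C$ on $[1,\infty)$, so $\liminf_{s\to\infty}\rho(s)\geq0$. As $t\to0$ we have $s\to\infty$ and $tx\to1$, so (\ref{eq:rhotau}) yields $\liminf_{t\to0}A(t)\geq1$. Since $A(t)\geq A(2^{-j}t)$ for every $j\geq1$, we obtain $A\geq1=A_\Gum$. By (\ref{eq:rhotau}) again, $C\geq C_\Gum$. Finally, the second derivative of $Q\circ\Gum(y)=\widetilde R(e^{-y})$ has the sign of $A(e^{-y})-1$. Thus $\Gum\leqc K$, and the inclusion follows by transitivity.
\end{proof}

For example, the logistic distribution has $A(t)=t/(e^t-1)<1$. Hence the class of distributions with convex log-odds is not closed under $k$-out-of-$n$ systems.

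\begin{theorem}
\label{thm:general}
For any reference distribution $K$, the following are equivalent.
\begin{enumerate}
\item $D_K$ is preserved by $B_{a,1}$ and $B_{1,b}$ for all real $a,b\geq1$.
\item $K_{1:n+1}\leqc K_{1:n}$ and $K_{n+1:n+1}\leqc K_{n:n}$ for every $n\geq1$.
\item $K$ is smooth, and both $A$ and $C$ are increasing.
\item $D_K$ is preserved by $B_{a,b}$ for all real $a,b\geq1$.
\end{enumerate}
In particular, each of these conditions implies that $D_K$ is closed under $k$-out-of-$n$ systems.
\end{theorem}
\begin{proof}
Clearly 4 implies 1. Condition 2 is condition 1 restricted to the exponents $(n+1)/n$. Products of these exponents give every rational number greater than one, and convexity of the increasing maps $\psi_B$ survives composition and pointwise limits. Hence 1 and 2 are equivalent.

\emph{1 implies 3.} Fix $b\geq1$ and let $\psi=\psi_{B_{1,b}}$, so that $R(bs)=\psi(R(s))$. The map $\psi$ is convex and strictly increasing on an open interval, so its right derivative is finite and positive. Thus $R$ has a finite right derivative at $s$ if and only if it has one at $bs$, and then
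$$
bR'_+(bs)=\psi'_+(R(s))R'_+(s).
$$
A monotone function is differentiable somewhere, and $b$ is arbitrary, so $R'_+$ exists everywhere. It cannot vanish at a point, for it would then vanish identically and $R$ would be constant.

The same identity shows that $R'_+(bs)/R'_+(s)$ increases in $s$. Hence the measurable function $y\mapsto\log R'_+(e^y)$ is midpoint convex, and therefore convex \citep{sierpinski1920}. In particular it is continuous, so $Q$ is continuously differentiable with $Q'>0$. Similarly, $\widetilde R(at)=\psi_{B_{a,1}}(\widetilde R(t))$ shows that $\widetilde R'(at)/\widetilde R'(t)$ decreases in $t$, so $y\mapsto\log|\widetilde R'(e^y)|$ is concave.

Up to smooth changes of variable and smooth additive terms, both functions of $y$ equal $\log Q'$. So $\log Q'$ has one-sided derivatives. The left one is at most the right one by convexity, and at least the right one by concavity. A differentiable convex function is continuously differentiable, so $K$ is smooth. Monotonicity of $A$ and $C$ now follows from (\ref{eq:extremes}).

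\emph{3 implies 4.} By (\ref{eq:extremes}) and Theorem~\ref{thm:gumbel}, $A\geq1$ and $C\geq C_\Gum$. Fix $u$. If $B_{a,b}(u)\geq u$, then $S\geq s$, and Theorem~\ref{thm:twosided} gives
$$
\eta+LC(S)-C(s)\geq\eta+(L-1)C(S)\geq\eta+(L-1)C_\Gum(S)\geq0.
$$
If $B_{a,b}(u)\leq u$, then $T\geq t$, and the same theorem gives
$$
\widetilde LA(T)-A(t)-\widetilde\eta\geq(\widetilde L-1)A(T)-\widetilde\eta\geq\widetilde L-1-\widetilde\eta\geq0.
$$
In both cases $\Delta_{B_{a,b}}(u)\geq0$ by (\ref{eq:twoforms}).
\end{proof}

\begin{example}
\label{ex:classical}
For $K=\mathcal E$ we have $C=0$ and $A(t)=t/(1-e^{-t})$. For $K=\mathcal L$ we have $C(s)=s$ and $A(t)=t\coth(t/2)$. All these functions are increasing, which recovers the closure of \IHR\ and \IOR. For the Fr\'echet distribution, with $Q(u)=(-\log u)^{-\xi}$ and $\xi>0$,
$$
A\equiv1+\xi,\qquad C(s)=C_\Gum(s)+\xi\,\frac{s}{1-e^{-s}}\cdot\frac{1-e^{-t}}{t}.
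$$
The first term of $C$ is increasing by Theorem~\ref{thm:gumbel} and (\ref{eq:extremes}), and both fractions increase with $s$. So every Fr\'echet class is closed as well.
\end{example}

\begin{remark}
Changing the sign of the random variables reverses $\leqc$ and exchanges $B_{a,b}$ with $B_{b,a}$. Hence conditions 1 and 4 are also equivalent for the class of continuous $F$ such that $Q\circ F$ is concave on $\{0<F<1\}$.
\end{remark}

\begin{remark}
No class $D_K$ is closed under all coherent systems with i.i.d.\ components (compare \citealp{leon1983}). Place one component in series with the parallel arrangement of a second component and an $(n+1)$-out-of-$(2n+1)$ block. The resulting distortions $u+u(1-u)B_{n+1,n+1}(u)$ converge on $(0,1)$ to a function with values in $(0,1)$ and a jump at $1/2$. The maps $\psi_B$ cannot all be convex, because a finite convex function on an open interval is continuous.
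\end{remark}

\subsection{Systems with integer sizes}

The real exponents in condition 1 cannot be replaced by integers, even if only closure under $k$-out-of-$n$ systems is wanted.

\begin{example}
\label{ex:integer}
There is a smooth $K$ whose class is preserved by every series and every parallel system, but not by the $2$-out-of-$3$ system. Let $J=[0.49,0.51]$ and $u_0=0.505$, so that $u_0<B_{2,2}(u_0)<0.51$. Choose a continuous $w:(0,1)\to[0.86,1.32]$, equal to $1$ outside $J$, with $w(u_0)=1.32$ and $w(B_{2,2}(u_0))=0.86$. For $\lambda>0$, define $K$ by
$$
\frac{Q''(u)}{Q'(u)}=\frac1{1-u}+\frac{\lambda w(u)}{u(1-u)}.
$$
Writing $\Delta_B^{\mathcal E}$ for $\Delta_B$ with the exponential reference, we have
$$
\Delta_B(u)=\Delta_B^{\mathcal E}(u)+\lambda\,\frac{\kappa_B(u)w(B(u))-w(u)}{u(1-u)},
\qquad
\kappa_B(u)=\frac{u(1-u)B'(u)}{B(u)(1-B(u))}.
$$
The ratio $\kappa_B$ goes back to \citet{moore1956}. For $B=B_{n,1}$ with $n\geq2$, Bernoulli's inequality gives
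$$
\kappa_B(u)=\frac{n(1-u)}{1-u^n}\geq\frac{2}{1+u^{n/2}}.
$$
This exceeds $1$ always, exceeds $1.32$ if $u\in J$, and exceeds $1/0.86$ if $u^n\in J$. The points $u$ and $u^n$ are never both in $J$, so $\kappa_B(u)w(B(u))\geq w(u)$ everywhere. As $\Delta_B^{\mathcal E}\geq0$, the distortion $B_{n,1}$ preserves $D_K$. The same estimates with $1-u$ in place of $u$ apply to $B_{1,n}$.

On the other hand, $\kappa_{B_{2,2}}(u_0)=6/(4-(2u_0-1)^2)<1.51$, and $1.51\times0.86<1.32$. Hence $\Delta_{B_{2,2}}(u_0)<0$ for large $\lambda$.
\end{example}

Under an additional shape assumption, however, a single series or parallel system controls a whole family of beta distortions.

\begin{theorem}
\label{thm:transfer}
Let $K$ be smooth and $a,b\geq1$.
\begin{enumerate}
\item If $\rho$ is decreasing, $\rho\leq1$ and $B_{1,b}$ preserves $D_K$, then $B_{a,b}$ preserves $D_K$.
\item If $C$ is nonnegative and increasing and $B_{a,1}$ preserves $D_K$, then $B_{a,b}$ preserves $D_K$.
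\end{enumerate}
\end{theorem}
\begin{proof}
In part 1, the bound $S\leq bs$ and (\ref{eq:extremes}) give $\rho(S)\geq\rho(bs)\geq\rho(s)/b$. By (\ref{eq:Delta}) and (\ref{eq:hazard}),
$$
(1-u)\Delta_{B_{a,b}}(u)=\frac{h'}h+h\rho(S)-\rho(s)\geq\frac{b-h}{b}\,(1-\rho(s))\geq0.
$$
In part 2, write $B_{a,b}=B_{a,1}\circ B$ with $B(u)=B_{a,b}(u)^{1/a}$. It is enough to show that $B$ preserves $D_K$. On the $s$ scale, $B$ is represented by $U=-\log(1-H^{1/a})$. By Proposition~\ref{prop:root}, $U$ is convex and $U(s)\geq s$. Since $U(0)=0$, also $sU'/U\geq1$. Therefore
$$
s(1-u)\Delta_B(u)=\frac{sU''}{U'}+\frac{sU'}{U}\,C(U)-C(s)\geq C(U)-C(s)\geq0,
$$
as required.
\end{proof}

\section{The enlarged log-logistic classes}
\label{sec:ELL}

\begin{definition}[\citealp{arab2025}]
For $\alpha\geq0$ and $\beta,\theta>0$, the enlarged log-logistic distribution $\Kell$ has quantile function
$$
\Kell^{-1}(u)=\beta\left(\left(\alpha+\frac{u}{1-u}\right)^\theta-\alpha^\theta\right).
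$$
We write $\Dell=D_{\Kell}$. The d-oMO distribution with baseline $F$ is the distribution with odds function $\Kell^{-1}\circ F$.
\end{definition}

The class does not depend on the scale parameter $\beta$. With $c=\alpha-1$, formulas (\ref{eq:rhotau}) give
\begin{equation}
\label{eq:ELLC}
\rho(s)=\theta+\frac{(1-\theta)c}{e^s+c},\qquad C(s)=s+(\theta-1)p(s),\qquad p(s)=\frac{se^s}{e^s+c},
\end{equation}
and
\begin{equation}
\label{eq:ELLA}
A(t)=t\coth\frac t2+(\theta-1)r(t),\qquad r(t)=\frac{t}{\sinh t}\cdot\frac{1+e^t}{2(1-\alpha+\alpha e^t)}.
\end{equation}
When $0<\alpha<1$, we also use the form
\begin{equation}
\label{eq:ELLtau}
\tau(t)=1+\frac{\theta+1}{e^t-1}+\frac{\theta-1}{1+\gamma e^t},\qquad\gamma=\frac{\alpha}{1-\alpha}.
\end{equation}
The answer involves two thresholds, defined for $0<\theta<\frac12$ and $0<\alpha\leq\frac12$, respectively:
$$
\alpha^*(\theta)=1+\theta\left(\frac{2-\theta}{1-2\theta}\right)^3,
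\qquad
\theta^*(\alpha)=1+\left((4\alpha(1-\alpha))^{1/3}+(1-2\alpha)^{2/3}\right)^{3/2}.
$$

\subsection{Systems with two components}

\begin{proposition}\
\label{prop:series}
\begin{enumerate}
\item If $\theta\geq1$, then $C$ is positive and increasing, so $B_{1,2}$ preserves $\Dell$.
\item If $\theta<1$ and $0<\alpha\leq1$, then $B_{1,2}$ preserves $\Dell$ if and only if $\alpha+\theta\geq1$. In that case $C$ is increasing.
\item If $\theta<1$ and $\alpha>1$, then $B_{1,2}$ preserves $\Dell$ if and only if either $\theta\geq\frac12$, or $\theta<\frac12$ and $\alpha\leq\alpha^*(\theta)$.
\end{enumerate}
\end{proposition}
\begin{proof}
Part 1 follows from $p'(s)\eqs e^s+c(1+s)\geq e^s-1-s>0$. For the other parts, put $z=e^s>1$. Multiplying by $(z+c)(z^2+c)$ shows that
$$
2\rho(2s)-\rho(s)\eqs P(z)=\theta z^3+(2\theta-1)cz^2+(2-\theta)cz+c^2.
$$
In part 2, necessity follows from $P(1)=\alpha(\alpha+\theta-1)$. Conversely, the derivative of $s/(e^s+c)$ is at most $1/\alpha$, so
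$$
C'(s)\geq\theta-\frac{(1-\theta)(1-\alpha)}{\alpha}=\frac{\alpha+\theta-1}{\alpha}.
$$
In part 3 we have $c>0$. If $\theta\geq\frac12$, the coefficients of $P$ are nonnegative. If $\theta<\frac12$, then $P$ is positive on $[0,1]$ and has exactly one negative root, which is simple. Hence $P\geq0$ on $(1,\infty)$ if and only if $P$ does not have three distinct real roots. This means that its discriminant,
$$
4c^3(c+1)\left((1-2\theta)^3c-\theta(2-\theta)^3\right),
$$
is not positive, that is, $\alpha\leq\alpha^*(\theta)$.
\end{proof}

\begin{proposition}
\label{prop:parallel}
The distortion $B_{2,1}$ preserves $\Dell$ if and only if one of the following holds:
\begin{enumerate}
\item $\theta=1$;
\item $\theta<1$ and $\alpha\geq\frac12$;
\item $\theta>1$ and $\alpha=0$;
\item $0<\alpha\leq\frac12$ and $1<\theta\leq\theta^*(\alpha)$.
\end{enumerate}
In the first three cases $A$ is increasing.
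\end{proposition}
\begin{proof}
By (\ref{eq:ELLA}), $A$ is analytic at the origin and $A'(0)=(\theta-1)(\frac12-\alpha)$. Preservation forces this number to be nonnegative. This excludes $\theta<1$ with $\alpha<\frac12$, and $\theta>1$ with $\alpha>\frac12$.

The function $t\coth(t/2)$ is increasing. For $\alpha\geq\frac12$ both factors of $r$ are positive and decreasing, while for $\alpha=0$ the function $r(t)=t/(1-e^{-t})$ is increasing. So $A$ is increasing in the first three cases.

There remains $\theta>1$ with $0<\alpha\leq\frac12$, so that $0<\gamma\leq1$. Put $z=e^t>1$ in (\ref{eq:ELLtau}) and multiply by $(z+1)(1+\gamma z)(1+\gamma z^2)$ to obtain
$$
2\tau(2t)-\tau(t)\eqs(z-1)(1+\gamma z)(1+\gamma z^2)-(\theta-1)(1+\gamma)z(\gamma z^2-1).
$$
This is positive when $\gamma z^2\leq1$. For the other values of $z$, write $\sqrt\gamma\,z=e^y$, where $y$ ranges over $(0,\infty)$. Nonnegativity becomes
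$$
\theta-1\leq\mu\cosh y+\nu\coth y,\qquad\mu=2\sqrt{\alpha(1-\alpha)},\quad\nu=1-2\alpha.
$$
The infimum of the right-hand side is attained at $\sinh^3y=\nu/\mu$, or approached as $y\to0$ if $\nu=0$. Its value is $(\mu^{2/3}+\nu^{2/3})^{3/2}=\theta^*(\alpha)-1$.
\end{proof}

\subsection{Closure under $k$-out-of-$n$ systems}

The conditions above do not force $A$ and $C$ to be increasing, so Theorem~\ref{thm:general} covers only part of the parameter range. In the remaining part, we shall see that the function concerned has at most one interval of decrease.

\begin{lemma}
\label{lem:dip}
Let $f$ be continuously differentiable on $(0,\infty)$, with $\{f'<0\}$ empty or an interval. If $f(2y)\geq f(y)$ for all $y>0$, then $f(by)\geq f(y)$ for all $y>0$ and $b\geq2$.
\end{lemma}
\begin{proof}
We may assume that $\{f'<0\}=(y_1,y_2)$ is not empty. This interval cannot contain both a point and its double, so $y_1>0$ and $y_2\leq2y_1$. Thus $f$ is increasing on $(0,y_1]$ and on $[2y_1,\infty)$. Let $\sigma$ be the point of $[y,by/2]$ nearest to $y_1$. If $\sigma>y$ then $\sigma\leq y_1$, and if $2\sigma<by$ then $\sigma\geq y_1$. Hence $f(y)\leq f(\sigma)\leq f(2\sigma)\leq f(by)$.
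\end{proof}

\begin{theorem}
\label{thm:ELL}
For $\alpha\geq0$ and $\beta,\theta>0$, the following are equivalent.
\begin{enumerate}
\item $\Dell$ is closed under $k$-out-of-$n$ systems with i.i.d.\ components.
\item $\Dell$ is closed under series and parallel systems with two i.i.d.\ components.
\item One of the following conditions holds:
\begin{description}
\item[(C1)] $\theta<\frac12$ and $1-\theta\leq\alpha\leq\alpha^*(\theta)$;
\item[(C2)] $\frac12\leq\theta<1$ and $\alpha\geq\frac12$;
\item[(C3)] $\theta=1$;
\item[(C4)] $\theta>1$ and $\alpha=0$;
\item[(C5)] $0<\alpha\leq\frac12$ and $1<\theta\leq\theta^*(\alpha)$.
\end{description}
\end{enumerate}
In that case, $B_{a,b}$ preserves $\Dell$ for all real $a,b\in\{1\}\cup[2,\infty)$.
\end{theorem}
\begin{proof}
Statement 1 contains statement 2. Propositions~\ref{prop:series} and~\ref{prop:parallel} show that 2 and 3 are equivalent, the case $\theta<1$, $\alpha=0$ being excluded by the parallel system. Assume 2 and 3, and let $a,b\in\{1\}\cup[2,\infty)$. We prove that $B_{a,b}$ preserves $\Dell$, which implies 1.

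\emph{Case 1: (C3), (C4), or $\theta<1$ with $\alpha\leq1$.} By the two propositions, $A$ and $C$ are increasing, so Theorem~\ref{thm:general} applies.

\emph{Case 2: $\theta<1$ with $\alpha>1$.} The function $\ell(s)=e^s/(e^s+c)$ is increasing with values in $(0,1)$, and
\begin{equation}
\label{eq:pderiv}
p'=\ell+s\ell(1-\ell),\qquad p''=\ell(1-\ell)\left(2-s(2\ell-1)\right).
\end{equation}
Once positive, $s(2\ell-1)$ increases to infinity, so $p'$ first increases and then decreases. Hence $\{C'<0\}=\{p'>1/(1-\theta)\}$ is empty or an interval. By Lemma~\ref{lem:dip} and (\ref{eq:extremes}), $B_{1,b}$ preserves $\Dell$. By (\ref{eq:ELLC}), $\rho$ is decreasing and $\rho<1$, so part 1 of Theorem~\ref{thm:transfer} gives the conclusion.

\emph{Case 3: (C5).} Consider (\ref{eq:ELLtau}) as a rational function of a real variable $z$, standing for $e^t$. It has degree two, poles at $-1/\gamma$ and $1$, and a negative derivative elsewhere. It tends to $1$ at infinity and equals $-1$ at $z=0$. It therefore has one zero $-z_1$ in $(-1/\gamma,0)$ and one zero $-z_2$ in $(-\infty,-1/\gamma)$. Its reciprocal has negative residues at these points, so
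$$
\varphi(t)=\frac1{\tau(t)}=1-\frac{c_1}{e^t+z_1}-\frac{c_2}{e^t+z_2},\qquad c_1,c_2,z_1,z_2>0,
$$
with $\varphi(0)=0$. Since $A=t/\varphi$, we have $A'\eqs V$, where $V=\varphi-t\varphi'$ and $V(0)=0$. Moreover,
$$
V'(t)=-t\varphi''(t)\eqs c_1(z-z_1)(z+z_2)^3+c_2(z-z_2)(z+z_1)^3,\qquad z=e^t.
$$
This quartic has a positive leading coefficient and is negative at $z=0$. So it has a negative root, and hence at most three positive ones. Thus $V'$ changes sign at most three times on $(0,\infty)$, and it is positive for large $t$.

Also, $V'$ is positive for small $t>0$. Otherwise $A$ would be strictly decreasing near the origin, contrary to $A(2t)\geq A(t)$. The sign pattern of $V'$ is therefore $+$ or $+,-,+$. As $V(0)=0$, the set $\{A'<0\}=\{V<0\}$ is empty or an interval. By Lemma~\ref{lem:dip} and (\ref{eq:extremes}), $B_{a,1}$ preserves $\Dell$. By Proposition~\ref{prop:series}, $C$ is positive and increasing, so part 2 of Theorem~\ref{thm:transfer} completes the proof.
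\end{proof}

The odds function of the d-oMO distribution with baseline $F$ is convex exactly when $F\in\Dell$. The theorem can therefore be restated for that model.

\begin{corollary}
Fix $\alpha\geq0$ and $\beta,\theta>0$. One of (C1)--(C5) holds if and only if, for every continuous baseline $F$ whose d-oMO distribution is \IOR, the d-oMO distributions with baselines $F_{i:n}$, $1\leq i\leq n$, are all \IOR.
\end{corollary}

For $\theta>1$, where $\Dell$ is larger than \IOR, the conditions take the following form.

\begin{corollary}
For $\theta>1$, the class $\Dell$ is closed under $k$-out-of-$n$ systems exactly in the following cases:
\begin{enumerate}
\item $1<\theta\leq2$ and $0\leq\alpha\leq\frac12$;
\item $2<\theta<3$, and either $\alpha=0$ or $\alpha$ belongs to the set $\{\theta^*\geq\theta\}$, which is a compact subinterval of $(0,\frac12)$;
\item $\theta=3$, and $\alpha=0$ or $\alpha=\frac{2-\sqrt2}{4}$;
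\item $\theta>3$ and $\alpha=0$.
\end{enumerate}
\end{corollary}
\begin{proof}
With $q=(1-2\alpha)^2$ we have $(\theta^*(\alpha)-1)^{2/3}=q^{1/3}+(1-q)^{1/3}$. This function of $q$ is strictly concave on $[0,1]$, equals $1$ at the endpoints, and has maximum $2^{2/3}$ at $q=\frac12$. Now apply (C4) and (C5).
\end{proof}

\begin{remark}
For the Pareto references, $\alpha=1$, closure holds if and only if $\theta\leq1$. For $\theta<1$ these are the classes between \IHR\ and \IOR\ used in auction theory by \citet{cole2014} and \citet{schweizer2019}. On this line $\rho\equiv\theta$, so $\Delta_B$ is affine in $\theta$, and sufficiency already follows from the known \IHR\ and \IOR\ theorems. For the log-logistic references, $\alpha=0$, the condition is the opposite one, $\theta\geq1$.
\end{remark}

\begin{remark}
The gap between $1$ and $2$ in the last statement of Theorem~\ref{thm:ELL} cannot be filled in general. Let $\theta<1$ and $\alpha>1$, so that $A$ is increasing. By (\ref{eq:pderiv}), the maximum of $p'$ is $(2+s_0)/4$, where $s_0>2$ solves $c=e^{s_0}(s_0-2)/(s_0+2)$. So $C$ is increasing if and only if $s_0\leq2(1+\theta)/(1-\theta)$. By Theorem~\ref{thm:general}, the class is preserved by all $B_{a,b}$ with real $a,b\geq1$ if and only if
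$$
\alpha\leq1+\theta\exp\left(\frac{2(1+\theta)}{1-\theta}\right).
$$
In contrast, (C2) puts no upper bound on $\alpha$.
\end{remark}

\end{document}
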